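# A Short Proof of Correctness for LARS-TD

Claude

*Autonomous unpublished manuscript*

## Abstract

The LARS-TD algorithm of Kolter and Ng computes $l_1$ regularized temporal difference fixed points, and their main theorem states that it succeeds whenever the LSTD matrix is a P-matrix. Their argument rests on two sign conditions, one for features that enter the active set and one for features that leave it. We give a short, self-contained proof that needs neither. Once steps of length zero are allowed, the optimality conditions hold by construction, and termination follows by subtracting two update directions. The proof also covers ties, broken by least index, and yields both sign conditions as a corollary.

## 1. Introduction

Value function approximation with many features calls for some form of feature selection. Kolter and Ng (2009) obtain one by adding an $l_1$ penalty to Least-Squares Temporal Difference learning (LSTD). Their algorithm, LARS-TD, follows the regularized fixed point as the penalty decreases. Because the underlying matrix need not be symmetric, there is in general no convex objective to certify progress. They show instead that it suffices for the matrix to have positive principal minors.

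Their proof examines each change of the active set and shows that the next step can proceed with the right signs. In this paper we reverse the logic. We let the algorithm take a step of length zero whenever the signs are wrong, so that it can fail only by cycling, and we then exclude cycles. For this we adapt the largest-index argument of pivoting theory (Bland, 1977; Rohn, 1990) directly to the update directions. We need no formula for how a direction changes with the active set, no existence or uniqueness theorem, and no reduction to another problem.

Section 2 fixes notation and reviews the algorithm. Section 3 proves the theorem, and Section 4 shows by example why a rule for ties is needed. Section 5 compares the proof with earlier work, and Section 6 concludes.

## 2. Background and Preliminaries

Let $\tilde\Phi,\tilde\Phi'\in\mathbb R^{m\times k}$ hold the features of the sampled states and of their successors, let $\tilde R$ hold the rewards, and let $\gamma$ be the discount factor. For weights $w\in\mathbb R^k$, put

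$$A=\tilde\Phi^T(\tilde\Phi-\gamma\tilde\Phi'),\qquad b=\tilde\Phi^T\tilde R,\qquad c=b-Aw.$$

We call $A$ a *P-matrix* if all its principal minors are positive. The optimality conditions for an $l_1$ regularized fixed point with parameter $\beta\ge 0$ are

$$|c_i|\le\beta\ \text{ for all } i,\qquad c_i=\beta\,\mathrm{sign}(w_i)\ \text{ whenever } w_i\ne0. \tag{1}$$

For $\beta>0$ these are equivalent to conditions (9) of Kolter and Ng. For $\beta=0$ they give the LSTD equation $Aw=b$, which is the intended meaning of (9) in that case.

### 2.1. Review of LARS-TD

The algorithm keeps weights $w$, a current penalty $t$, and a sign vector $s\in\{-1,0,1\}^k$ whose support is the active set $\mathcal I$. It is designed to maintain

$$c_i=s_it\quad(i\in\mathcal I),\qquad\qquad w_i=0\quad(i\notin\mathcal I), \tag{2}$$

$$s_iw_i\ge0\quad(i\in\mathcal I),\qquad\qquad t-c_i\ge0,\ \ t+c_i\ge0\quad(i\notin\mathcal I). \tag{3}$$

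We call the left-hand sides in (3) the *slacks*. Figure 1 states the algorithm. Our $t$ and $v$ are the $\bar\beta$ and $\Delta w$ of the original.

> **Initialization:** $w\leftarrow0$, $s\leftarrow0$, $t\leftarrow\|b\|_\infty$.
>
> **While** $t>\beta$:
>
> 1. *Direction.* Find $v$ with $(Av)_i=s_i$ for $i\in\mathcal I$ and $v_i=0$ for $i\notin\mathcal I$. Put $d=Av$.
> 2. *Step.* Replace $(w,c,t)$ by $(w+\alpha v,\ c-\alpha d,\ t-\alpha)$, using the largest $\alpha\in[0,t-\beta]$ that keeps all slacks non-negative. If $t=\beta$, exit the loop.
> 3. *Switch.* Call an index *blocking* if one of its slacks is now zero and has negative slope in $\alpha$. Let $j$ be the least blocking index. Set $s_j\leftarrow0$ if $j\in\mathcal I$, and $s_j\leftarrow\mathrm{sign}(c_j)$ otherwise.
>
> **Return** $w$.

*Figure 1.* LARS-TD, written in terms of slacks.

The first iteration has $\alpha=0$ and activates an index maximizing $|b_i|$, which is the original initialization. In each iteration, the values of $\alpha$ at which the slacks vanish are the original ratios

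$$-\frac{w_i}{v_i},\qquad \frac{c_i-t}{d_i-1},\qquad \frac{c_i+t}{d_i+1}.$$

Figure 1 settles two details on which any proof must take a position.

* **Zero ratios.** A zero ratio counts only if its slack is decreasing. Counting all zero ratios, as a literal reading of the original pseudo-code would, removes the first feature as soon as it enters, even when $k=1$.
* **Ties.** Ties go to the least index. The original derivation presumes that none occur, since it takes $|c_i|<t$ off the active set. Section 4 shows that the theorem is false if ties are broken arbitrarily.

One could instead read the original as discarding all zero ratios. Corollary 3.2 shows that, without ties, this gives the same run.

## 3. Correctness of LARS-TD

### 3.1. The main theorem

**Theorem 3.1** *Let $A$ be a P-matrix. For every $b$ and every $\beta\ge0$, LARS-TD never uses the same sign vector in two iterations. It therefore stops within $3^k$ iterations, and it returns a solution of* (1).

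**Proof** If $\|b\|_\infty\le\beta$, the output $w=0$ satisfies (1), so assume otherwise.

*Any output is correct.* The direction exists and is unique because $A_{\mathcal I,\mathcal I}$ is invertible. Conditions (2) and (3) hold initially, and each step preserves them by the choice of $v$ and $\alpha$. If a step ends with $t>\beta$, some index is blocking, since $\alpha$ is maximal. A blocking index $j$ has $w_j=0$ and $|c_j|=t>0$, so switching it also preserves (2) and (3). At $t=\beta$ these conditions imply (1).

*A repetition gives a cycle at a single point.* For fixed $s$, (2) determines $w$ as an affine function of $t$, and the step ends at the least $t\ge\beta$ for which (3) holds. The endpoint of an iteration and the next sign vector thus depend on $s$ alone. If a sign vector repeats, the run therefore cycles forever. Since $t$ never increases, all steps in the cycle have length zero, so $w$, $c$ and $t>0$ stay fixed.

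*There is no such cycle.* Let $F$ be the set of indices switched in the cycle. Each $i\in F$ has $w_i=0$ and $c_i=\sigma_it$ for a fixed sign $\sigma_i$. In any iteration of the cycle, put $u_i=d_i-\sigma_i$ for $i\in F$.

* If $i$ is active, then $u_i=0$, and its zero slack $\sigma_iw_i$ has slope $\sigma_iv_i$.
* If $i$ is inactive, then $v_i=0$, and its only zero slack $t-\sigma_ic_i$ has slope $\sigma_iu_i$.

Hence $v_iu_i=0$, and the numbers $\sigma_iv_i,\ \sigma_iu_i$ are both $\le0$ if $i$ is blocking and both $\ge0$ if it is not.

Let $j=\max F$. Take an iteration of the cycle that removes $j$, with values $v,u$, and one that adds $j$, with values $v',u'$. Then $x=v-v'$ is nonzero, because $\sigma_jv_j<0$ and $v'_j=0$. By the least-index rule, $j$ is the only blocking member of $F$ in both iterations. So for each $i\in F$ the four numbers $v_i,u_i,v'_i,u'_i$ are all $\ge0$ or all $\le0$, and

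$$x_i(Ax)_i=(v_i-v'_i)(u_i-u'_i)=-v_iu'_i-v'_iu_i\le0 .$$

For $i\notin F$ the entry $s_i$ is the same in both iterations, so $x_i=0$ or $(Ax)_i=0$. Thus $x_i(Ax)_i\le0$ for every $i$.

Let $J$ be the support of $x$, and let $D$ be the diagonal matrix with entries $D_{ii}=-(Ax)_i/x_i\ge0$ for $i\in J$. Then $(A_{J,J}+D)x_J=0$. But multilinearity of the determinant, with the empty minor equal to 1, gives

$$\det(A_{J,J}+D)=\sum_{K\subseteq J}\det A_{K,K}\prod_{i\in J\setminus K}D_{ii}\ \ge\ \det A_{J,J}>0,$$

a contradiction. □

### 3.2. Recovering the two sign conditions

The proof above is complete, and this subsection only connects it with the original one. Consider the variant of LARS-TD that discards all zero ratios. Say that its run has *no ties* if a single index maximizes $|b_i|$ and every step ending above $\beta$ is attained by a single ratio.

**Corollary 3.2** *If $A$ is a P-matrix and the run of this variant has no ties, then it coincides with the run of Figure 1, and so returns a solution of* (1). *After each switch, the zero slack of the switched index has positive slope.*

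**Proof** Suppose that the runs agree through a switch of $j$, and that only one slack was zero just before that switch. This is true of the initial selection. After the switch there is again just one zero slack, and it belongs to $j$.

If its slope were negative, Figure 1 would switch $j$ back and repeat a sign vector. If its slope were zero, the new direction would have $v_j=0$ and $d_j=\mathrm{sign}(c_j)$. It would then solve the previous system as well, hence equal the previous direction, and $j$ would not have been blocking.

The slope is therefore positive. Both algorithms ignore this ratio and take the same positive step. They then either stop or find exactly one zero slack and switch its index, which continues the induction. □

For an entering index, positive slope means that the coefficient takes the sign of its correlation. For a leaving index, it means that the correlation falls faster than the bound. These are the two conditions required by Kolter and Ng.

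## 4. An Example with Ties

Take $\beta=1/2$ and

$$A=\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\\1\end{bmatrix}.$$

This is a standard cycling example for principal pivoting (see Stickney & Watson, 1978; Morris, 2002). Every proper principal minor is 1 and the determinant is 9. For any $\gamma>0$, the instance arises from $\tilde\Phi=I$, $\tilde\Phi'=(I-A)/\gamma$ and $\tilde R=b$.

Start at $w=0$, $t=1$ and $\mathcal I=\{1\}$. Here $d=(1,0,2)$, so index 2 enters after a step of length zero. Now $v=(-1,1,0)$ and $d=(1,1,-2)$, so indices 1 and 3 both block. Preferring removal, as Step 5 of the original pseudo-code does, gives $\mathcal I=\{2\}$. By cyclic symmetry the run is then the endless cycle

$$\{1\}\to\{1,2\}\to\{2\}\to\{2,3\}\to\{3\}\to\{1,3\}\to\{1\}.$$

Discarding all zero ratios also fails: it returns $w=(1/2,0,0)$, for which $c_2=1>\beta$. The least-index rule passes from $\{2,3\}$ to $\{1,2,3\}$ and returns the solution $w=(1/6,1/6,1/6)$.

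## 5. Related Work

The algorithm and the theorem are due to Kolter and Ng (2009), who build on LARS (Efron et al., 2004). Their published outline reduces the theorem to the two sign conditions and defers the details to the appendix of a longer version, which we have not consulted. An argument along those lines must prove both conditions and must still show that the number of steps is finite. It also says nothing about ties. Here one contradiction does all of this work.

Another route goes through linear complementarity. Johns et al. (2010) express (1) as a linear complementarity problem and obtain a uniqueness result, and Ghavamzadeh et al. (2011) analyze the same fixed point statistically. For complementarity problems with a P-matrix, Murty (1974) proved that least-index pivoting is finite, and Chang (1979) studied least-index rules as a remedy for degeneracy. The closest recent work we know is the paper on cvxcla (2026), which resolves ties in the related critical line algorithm by identifying its switches with Murty's pivots and invoking his theorem. Applied to LARS-TD, that approach needs a complementarity problem at each breakpoint, an identification of the pivots, a proof of Murty's theorem, and a bound on the number of breakpoints. Working with the directions themselves removes the reduction and lets one argument cover both kinds of termination. For the Lasso, Bringmann et al. (2016) handle ties differently, by solving a non-negative least-squares problem at each breakpoint.

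The ingredients of our proof are classical. Examining the largest index that moves in a cycle is the device of Bland (1977). The closing determinant calculation is the standard proof that a P-matrix reverses the sign of no nonzero vector (Fiedler & Pták, 1962). Comparing two iterates to produce such a reversal is the idea of Rohn's (1990) short proof of Murty's theorem, the nearest ancestor of our argument. Our contribution is the observation that this comparison, made on the directions of LARS-TD, proves the whole theorem without the local sign analysis.

## 6. Conclusion

We have proved that LARS-TD, with ties broken by least index, reaches an $l_1$ regularized fixed point for every P-matrix, every right-hand side and every $\beta\ge0$. The step rule preserves the optimality conditions, and positive principal minors rule out cycles.
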